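\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp convergence radius and eigenvector tolerance of accelerated high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated high-index saddle dynamics (A-HiSD) [Y. Luo, X. Zheng, and L. Zhang, arXiv:2310.04656] computes index-$k$ saddle points with the help of heavy ball momentum. Its convergence theorem requires exact eigenvectors and an initial error $\mathcal O(\mu/(\sqrt k\kappa^2M))$. Here the absolute Hessian eigenvalues lie in $[\mu,L]$, $\kappa=L/\mu$, and $M$ is the Lipschitz constant of the Hessian. For every step size $\beta$ and momentum $\gamma$ that give an accelerated rate, we determine the convergence radius and the admissible eigenvector error up to constant factors. Let $\sigma=2(1+\gamma)-\beta L$. For large $\kappa$, the largest admissible error $\alpha$ in the unstable subspace has order $\sqrt{\sigma/\kappa}$, and below this threshold the radius has order $\sqrt\sigma\mu/((1+\alpha\kappa)M)$, whatever the index and the dimension $d\ge3$. Shortening the first step removes the factor $\sqrt\sigma$ from the radius. With exact eigenvectors, Polyak's optimal rate is then attained on a ball of radius of order $\mu/M$. One step of subspace iteration per position update retains the acceleration and costs at most a factor $\log\kappa$ in the radius.
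\end{abstract}

\section{Introduction}
Saddle points organize the transitions between metastable states of an energy landscape. Those of index one can be located by surface walking methods such as the dimer method \cite{dimer} and the gentlest ascent dynamics \cite{gad}. The high-index saddle dynamics (HiSD) \cite{hisd} treats an arbitrary index $k$ by reflecting the gradient along the unstable eigenvectors of the Hessian, and it underlies the construction of solution landscapes \cite{landscape}. Its discrete version has the local rate $1-\mathcal O(1/\kappa)$, where $\kappa=L/\mu$ is the condition number \cite{discrete}.

Luo, Zheng and Zhang \cite{ahisd} added Polyak's momentum \cite{polyak} to this iteration. For the resulting A-HiSD they proved the rate $1-2/(\sqrt\kappa+1)+2\varepsilon$, where $0<\varepsilon<1/(\sqrt\kappa+1)$ \cite[Theorem 4]{ahisd}. That theorem assumes exact eigenvectors, and the inexact case is left open there. It also needs an initial error of order at most $\varepsilon^3\mu/(\sqrt{k\kappa}M)\le\mu/(\sqrt k\kappa^2M)$, where $M$ is the Lipschitz constant of the Hessian. The guarantee therefore shrinks quickly on ill-conditioned problems, and it disappears as the rate approaches the optimal one.

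Several later works address these restrictions. Du and Shi \cite{dushi} showed, also on manifolds, that one eigenvector update per step preserves local convergence and the asymptotic rate. Shi, Zhang, Zheng and Zhu \cite{stability} estimated basins of attraction in continuous time. Without momentum they obtain the radius $2\mu/M$ for exact eigenvectors and allow subspace errors below $1/(2\kappa)$, while their radius for the momentum flow contains a factor $1/(\sqrt k\kappa)$. A tolerance inversely proportional to the condition number also appears for preconditioned HiSD \cite{precond}. In minimization, the heavy ball method can cycle \cite{cycles}. Liu et al.\ \cite{liu} found the order of its attraction radius as the momentum tends to one with $\mu$, $L$ and the step size fixed, leaving the joint dependence open. An accelerated gradient method is known to tolerate relative gradient errors of order $\kappa^{-1/2}$ \cite{vasin}. To our knowledge, neither the radius nor the tolerance of A-HiSD has been determined.

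In this paper we find the order of both. Theorem \ref{main} removes the exact eigenvector assumption and the dependence on $k$. For exact eigenvectors it also removes the loss in the rate. For the algorithm and parameters of \cite{ahisd}, it enlarges the radius above by a factor of order at least $\sqrt k\kappa^{7/4}$, or $\sqrt k\kappa^2$ if the first step is shortened. Theorem \ref{onestep} gives a nearly optimal radius for a one-step eigenvector solver. Theorems \ref{tol} and \ref{sharp} show that the tolerance and the radius in Theorem \ref{main} are sharp for every accelerated choice of parameters.

The convergence proof follows the induction framework of \cite{ahisd,wang}. Its new ingredient is a weight that matches the perturbation of the reflection to the response of the momentum recurrence. The sharpness proof uses a saddle whose principal axes twist with the distance from the center, so that the reflected gradient exerts a torque of one sign.

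Section 2 describes the method and the assumptions. Section 3 contains the convergence estimates and Section 4 the matching counterexamples. Section 5 discusses what remains open.

\section{Formulation of A-HiSD with inexact eigenvectors}
Let $x^*$ be an index-$k$ saddle point of $E\in C^2(\mathbb R^d)$, with $1\le k<d$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For an invertible symmetric matrix $H$, put $|H|=(H^2)^{1/2}$ and $\sgn H=H|H|^{-1}$. Then $\mathcal N(H)=(I-\sgn H)/2$ is the orthogonal projection onto the unstable subspace of $H$.

\subsection{Review of A-HiSD}
Given $\beta>0$, $0\le\gamma<1$ and $x^{(-1)}=x^{(0)}$, the iteration is
\begin{equation}\label{alg}
x^{(n+1)}=x^{(n)}-\beta_n\mathcal P_n\nabla E(x^{(n)})+\gamma(x^{(n)}-x^{(n-1)}),\qquad \mathcal P_n=I-2V_nV_n^\top .
\end{equation}
The orthonormal columns of $V_n\in\mathbb R^{d\times k}$ come from an eigenvector solver, and $\beta_n=\beta$ for $n\ge1$. The \emph{standard start} $\beta_0=\beta$ gives the algorithm of \cite{ahisd}. We also treat the \emph{shortened start} $\beta_0=\beta/(1+\gamma)$, which is familiar from quadratic minimization, see e.g.\ \cite[Appendix B.2]{cyclic}. The energy satisfies the same hypothesis as in \cite{ahisd}.

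\begin{assumption}\label{as1}
On $U=\{x:\|x-x^*\|<\delta\}$, where $0<\delta\le\infty$:
(i) $\nabla^2E$ is $M$-Lipschitz;
(ii) $\nabla^2E(x)$ has exactly $k$ negative eigenvalues, and all its eigenvalues have modulus in $[\mu,L]$, where $\mu>0$.
\end{assumption}

Since $L$ is only an upper bound, we suppose that $\kappa=L/\mu\ge2$.

\subsection{Parameters and eigenvector errors}
For $\lambda\in[\mu,L]$, let $z_1,z_2$ be the roots of $z^2-(1+\gamma-\beta\lambda)z+\gamma$. Let $\rho$ be their largest modulus over all such $\lambda$. This is the worst-case rate of \eqref{alg} on quadratic energies with exact eigenvectors.

\begin{assumption}\label{as2}
The parameters are accelerated: $\rho\le1-a/\sqrt\kappa$ for a fixed $a>0$.
\end{assumption}

Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$. We set
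\[
s=1-\rho,\qquad \sigma=2(1+\gamma)-\beta L,\qquad
\omega=\begin{cases}\sqrt\sigma&\text{for the standard start},\\ 1&\text{for the shortened start}.\end{cases}
\]
The parameters of \cite{ahisd} are
\begin{equation}\label{par1}
\sqrt\beta=\frac2{\sqrt L+\sqrt\mu},\qquad \sqrt\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+\varepsilon,\qquad 0\le\varepsilon<\frac1{\sqrt\kappa+1},
\end{equation}
where we have included Polyak's choice $\varepsilon=0$. They satisfy Assumption \ref{as2} with $a=1/2$, $\rho=\sqrt\gamma$ and $\sigma\asymp\varepsilon+1/\kappa$. Another choice, with $a=1$, $\rho=\sqrt\gamma$ and $\sigma\ge1$, is
\begin{equation}\label{par2}
\beta=1/L,\qquad\sqrt\gamma=1-1/\sqrt\kappa .
\end{equation}

We allow the solver both an angular error $\alpha$ and a backward error $\eta$.

\begin{assumption}\label{as3}
Whenever $x^{(n)}\in U$, there is an invertible symmetric matrix $H_n$ with
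\[
\|H_n-\nabla^2E(x^{(n)})\|\le\eta,\qquad\|V_nV_n^\top-\mathcal N(H_n)\|\le\alpha .
\]
\end{assumption}

Exact eigenvectors correspond to $\alpha=\eta=0$. The usual residual test is also covered. Suppose that $V_n^\top\nabla^2E(x^{(n)})V_n$ is negative definite and that $\|(I-V_nV_n^\top)\nabla^2E(x^{(n)})V_n\|\le\eta<\mu$. Deleting the off-diagonal blocks of the Hessian with respect to the range of $V_n$ then gives a matrix $H_n$ with $\alpha=0$.

\section{Local convergence analysis}
Let $H=\nabla^2E(x^*)$ and $A=|H|$. We use the weight
\[
W=W(A),\qquad W(\lambda)=\sqrt{\mu/\lambda}+\sqrt{\lambda/L},\qquad\text{so that }\|W\|\le2 .
\]

\subsection{Auxiliary estimates}
The first lemma takes the place of the Davis--Kahan estimate in \cite{ahisd}. Its proof uses the integral solution of the Sylvester equation and the operator monotonicity of the square root, see \cite[Chapters V and VII]{bhatia}.

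\begin{lemma}\label{sign}
Let $H'=H+\Delta$ be symmetric with $\|\Delta\|\le\mu/2$, and let $X=\sgn H'-\sgn H$. Then
\[
\|X\|\le2\|\Delta\|/\mu,\qquad\|WXH\|\le5\|\Delta\| .
\]
\end{lemma}
\begin{proof}
Let $A'=|H'|$. From $\frac12\|Hv\|\le\|H'v\|\le\frac32\|Hv\|$ we get $\frac14A^2\preceq A'^2\preceq\frac94A^2$, and hence $\frac12A\preceq A'\preceq\frac32A$. Direct multiplication gives
\[
A'X+XA=\Delta-(\sgn H')\Delta(\sgn H)=:Y,\qquad\|Y\|\le2\|\Delta\| .
\]
Thus $X=\int_0^\infty e^{-tA'}Ye^{-tA}\,dt$, which proves the first bound. We have $\int_0^\infty\|A^{1/2}e^{-tA}v\|^2dt=\|v\|^2/2$, and likewise for $A'$. By the Cauchy--Schwarz inequality, $\tilde X=A'^{1/2}XA^{1/2}$ satisfies $\|\tilde X\|\le\|\Delta\|$. Therefore
\begin{align*}
\|A^{1/2}XA\|&=\|A^{1/2}A'^{-1/2}\tilde XA^{1/2}\|\le\sqrt{2L}\,\|\Delta\|,\\
\|A^{-1/2}XA\|&=\|A^{-1/2}Y-A^{-1/2}A'^{1/2}\tilde XA^{-1/2}\|\le(2+\sqrt{3/2})\|\Delta\|/\sqrt\mu .
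\end{align*}
The second bound follows because $\|WXH\|=\|WXA\|$ and $\sqrt2+2+\sqrt{3/2}<5$.
\end{proof}

The weight cannot be omitted. Indeed $XH=|H'|-|H|-(\sgn H')\Delta$, and the dimension-free Lipschitz constant of the matrix absolute value grows like $\log\log\kappa$ on such spectra \cite{ap}. The next lemma shows that the momentum recurrence absorbs $W^{-1}$.

Define the polynomials in $\lambda$
\[
G_n=\sum_{j=0}^nz_1^jz_2^{n-j},\qquad G_{-1}=0,\qquad\text{so that }|G_n|\le(n+1)\rho^n .
\]
Let $S_n$ solve $S_{n+1}=(1+\gamma-\beta\lambda)S_n-\gamma S_{n-1}$ with $S_0=1$ and $S_1=1-\beta_0\lambda$. Put $g_n=(1+sn)\rho^n$.

\begin{lemma}\label{green}
Under Assumption \ref{as2},
\begin{equation}\label{scales}
\rho\ge1/6,\qquad a^2\le\beta L\le4,\qquad s\asymp1-\gamma\asymp\kappa^{-1/2},\qquad s^2\le\sigma\le4 .
\end{equation}
Moreover, for $n\ge0$,
\begin{equation}\label{Gbounds}
\|G_n(A)W^{-1}\|\le C\sqrt\kappa\,g_n,\qquad\|\beta AG_n(A)W^{-1}\|\le\frac{Cg_n}{\sqrt\sigma},\qquad\|S_n(A)\|\le\frac{Cg_n}\omega .
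\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma_\lambda=2(1+\gamma)-\beta\lambda\ge\sigma$. Both $\beta\lambda=(1-z_1)(1-z_2)$ and $\sigma_\lambda=(1+z_1)(1+z_2)$ lie in $[s^2,(1+\rho)^2]$. This gives the bounds on $\beta L$, $s$ and $\sigma$. It also gives $\rho\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)\ge1/6$. At $\lambda=\mu$ we have
\[
s\le1-\gamma=1-z_1z_2\le|1-z_1|+|1-z_2|\le2\beta\mu/s,
\]
which completes \eqref{scales}.

Next, $\beta\lambda\sigma_\lambda=(1-\gamma)^2-(z_1-z_2)^2$ and $(z_1-z_2)G_n=z_1^{n+1}-z_2^{n+1}$. Hence
\begin{equation}\label{key}
\sqrt{\beta\lambda\sigma_\lambda}\,|G_n|\le\big((1-\gamma)(n+1)+2\big)\rho^n\le Cg_n .
\end{equation}
Also $W(\lambda)\sqrt{\beta\lambda\sigma_\lambda}\ge(s+\beta\lambda/2)\sqrt{\sigma_\lambda}$. The right side is at least $s/2$, because either $\sigma_\lambda\ge1$ or $\beta\lambda\ge1$. It is also at least $\beta\lambda\sqrt\sigma/2$. With \eqref{key}, these two bounds prove the first two estimates in \eqref{Gbounds}.

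For the standard start, $S_n=z_1^n+z_2(1-z_1)G_{n-1}$. Label the roots so that $|1-z_1|\le\sqrt{\beta\lambda}$. Then \eqref{key} gives $|S_n|\le Cg_n/\sqrt\sigma$. For the shortened start,
\[
S_n=\frac{z_1^n+z_2^n}2+\frac{1-\gamma}{1+\gamma}\,\frac{z_1+z_2}2\,G_{n-1},
\]
and so $|S_n|\le Cg_n$. Each of these two formulas solves the recurrence and has the correct values at $n=0,1$.
\end{proof}

We now write the iteration as a perturbed linear recurrence for $e_n=x^{(n)}-x^*$.

\begin{lemma}\label{rec}
With $f_j=Ae_j-\mathcal P_j\nabla E(x^{(j)})$,
\begin{equation}\label{duhamel}
e_n=S_n(A)e_0+\sum_{j=0}^{n-1}\beta_jG_{n-1-j}(A)f_j .
\end{equation}
Under Assumptions \ref{as1} and \ref{as3}, if $\|e_j\|<\delta$ and $\eta+M\|e_j\|\le\mu/2$, then
\[
\|Wf_j\|\le5\eta\|e_j\|+4\alpha\|Ae_j\|+6M\|e_j\|^2 .
\]
\end{lemma}
\begin{proof}
Formula \eqref{duhamel} is variation of constants. Decompose
\[
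f_j=(\sgn H-\sgn H_j)He_j+(\sgn H_j-\mathcal P_j)He_j-\mathcal P_j\big(\nabla E(x^{(j)})-He_j\big).
\]
Lemma \ref{sign} applies to the first term, with $\|H_j-H\|\le\eta+M\|e_j\|$. The other two terms have norms at most $2\alpha\|Ae_j\|$ and $M\|e_j\|^2/2$, and $\|W\|\le2$.
\end{proof}

\subsection{Convergence radius and rate}
\begin{theorem}\label{main}
There are $c,C>0$, depending only on $a$, with the following property. Let Assumptions \ref{as1}--\ref{as3} hold, let $0\le\xi\le1/2$, and suppose that
\[
\eta\le c\,\xi^2\mu,\qquad\alpha\le c\,\xi^2\sqrt{\sigma/\kappa}.
\]
Put $K=(1+\alpha\kappa/\xi^2)/\omega$, with $K=1/\omega$ when $\alpha=0$. If
\[
\|x^{(0)}-x^*\|\le\frac cK\min\Big\{\delta,\frac\mu M\Big\},
\]
then all iterates lie in $U$, and with $\theta=\rho+\xi(1-\rho)$,
\begin{equation}\label{rate}
\|x^{(n)}-x^*\|\le CK\Big(1+\frac n{\sqrt\kappa}\Big)\theta^n\,\|x^{(0)}-x^*\|,\qquad n\ge0 .
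\end{equation}
In particular, for exact eigenvectors one can take $\xi=0$ and $\theta=\rho$.
\end{theorem}
\begin{proof}
Let $c_1\le1/4$ be a small constant to be fixed below, and take $c\le c_1$. Put $b=\alpha/(c_1\xi^2)\le\sqrt{\sigma/\kappa}$, with $b=0$ if $\alpha=0$. We work with the norm
\[
\|v\|_b=\|v\|+b\|Av\|/\mu .
\]
Lemma \ref{green} gives, with constants independent of $c_1$,
\begin{equation}\label{lin}
\beta\|G_n(A)f\|_b\le\frac{Cs}\mu g_n\|Wf\|,\qquad\|S_n(A)e_0\|_b\le Dg_n,\qquad D:=\frac{C(1+b\kappa)}\omega\|e_0\| .
\end{equation}
Note that $D\le CK\|e_0\|/c_1$. Once $c_1$ is fixed, we choose $c$ so small that $4D\le c_1\min\{\delta,\mu/M\}$.

Let $q_n=(1+sn)\theta^n$. Since $\theta\le1-s/2$, we have $q_n\le2$. We prove by induction that
\begin{equation}\label{ind}
\|e_n\|_b\le2Dq_n .
\end{equation}
The case $n=0$ is contained in \eqref{lin}. Suppose that \eqref{ind} holds for all $j<n$. Then $\|e_j\|<\delta$ and $\eta+M\|e_j\|\le\mu/2$, and Lemma \ref{rec} yields
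\[
\|Wf_j\|\le c_1\mu(5\xi^2+3q_j)\|e_j\|_b .
\]
By \eqref{duhamel} and \eqref{lin},
\begin{equation}\label{conv}
\|e_n\|_b\le Dq_n+Cc_1D\,s\sum_{j<n}g_{n-1-j}\,(\xi^2q_j+q_j^2).
\end{equation}
The term with $\xi^2$ is absent if $\xi=0$. Otherwise $1-\rho/\theta\ge\xi s$ and $\theta\ge1/6$ give
\[
\xi^2s\sum_{j<n}g_{n-1-j}q_j\le6q_n\,\xi^2s\sum_{i\ge0}(1+si)(\rho/\theta)^i\le12q_n .
\]
For the other term, $g_{n-1-j}\le6q_n\theta^{-j}$ gives
\[
s\sum_{j<n}g_{n-1-j}q_j^2\le6q_n\,s\sum_{j\ge0}(1+sj)^2(1-s/2)^j\le Cq_n .
\]
The right side of \eqref{conv} is thus at most $(1+Cc_1)Dq_n$. We fix $c_1$ with $Cc_1\le1$. This proves \eqref{ind}, and \eqref{rate} follows.
\end{proof}

\begin{remark}
Table \ref{tab} compares Theorem \ref{main} with \cite[Theorem 4]{ahisd}. As an asymptotic rate, $\rho$ goes back to Polyak's linearization argument \cite{polyak}. Estimate \eqref{rate} holds from the first step, on a ball of optimal size. The factor $\sqrt\sigma$ for the standard start reflects the overshoot of the heavy ball method \cite{peak}.
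\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Result&Parameters and start&Rate&Radius$\,/(\mu/M)$&Tolerance $\alpha$\\ \hline
\cite{ahisd}&\eqref{par1} with $\varepsilon>0$, standard&$\sqrt\gamma+\varepsilon$&$\varepsilon^3/\sqrt{k\kappa}$&$0$\\
Theorem \ref{main}&\eqref{par1}, standard&$\sqrt\gamma$&$\sqrt{\varepsilon+1/\kappa}$&$\sqrt{(\varepsilon+1/\kappa)/\kappa}$\\
Theorem \ref{main}&\eqref{par1}, shortened&$\sqrt\gamma$&$1$&$\sqrt{(\varepsilon+1/\kappa)/\kappa}$\\
Theorem \ref{main}&\eqref{par2}, either&$1-1/\sqrt\kappa$&$1$&$1/\sqrt\kappa$\\ \hline
\end{tabular}
\caption{Guarantees for $\delta\ge\mu/M$. The rate and the radius refer to exact eigenvectors. Constant factors are omitted in the last two columns.}\label{tab}
\end{table}

\subsection{One eigenvector update per step}
We next verify Assumption \ref{as3} for a solver that uses only $k$ Hessian-vector products per step:
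\begin{equation}\label{power}
\operatorname{range}V_{n+1}=\operatorname{range}\big[(I-L^{-1}\nabla^2E(x^{(n+1)}))V_n\big].
\end{equation}
That a single update suffices locally is due to Du and Shi \cite{dushi}, who use the Euler scheme of the eigenvector dynamics. Our contribution is the size of the neighborhood.

\begin{theorem}\label{onestep}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $0<\xi\le1/2$. Suppose that $V_0$ satisfies Assumption \ref{as3} with $\alpha=0$ and backward error $\eta_0\le c\,\xi^2\mu$, and that $V_n$ is updated by \eqref{power}. If
\[
\|x^{(0)}-x^*\|\le c\,\omega\min\Big\{\delta,\frac{\xi^2\mu}{M\log\kappa}\Big\},
\]
then \eqref{rate} holds with $K=1/\omega$.
\end{theorem}
\begin{proof}
Let $\eta$ be the largest backward error allowed in Theorem \ref{main}. We show by induction that Assumption \ref{as3} holds with this $\eta$ and $\alpha=0$, provided that the present $c$ is small enough. Suppose that it holds at the steps $j<n$. The proof of \eqref{ind} up to index $n$ uses only those steps. Hence, for $j\le n$, we have $x^{(j)}\in U$, and $\Delta_j=\nabla^2E(x^{(j)})-H$ satisfies
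\[
\|\Delta_j\|\le\bar\Delta:=CM\|e_0\|/\omega .
\]

Choose a basis in which $H=\operatorname{diag}(-A_-,A_+)$ with $\mu I\preceq A_\pm\preceq LI$. We claim that for $j\le n$ the range of $V_j$ equals that of $\binom I{Z_j}$, where $\|Z_j\|\le1/2$, and that
\begin{equation}\label{res}
R_j:=(-Z_j,\ I)\,H\binom I{Z_j}=A_+Z_j+Z_jA_-\quad\text{satisfies}\quad\|R_j\|\le2\eta_0+C\bar\Delta\log\kappa .
\end{equation}
For $j=0$, the bound on $Z_0$ follows from Lemma \ref{sign}. The range of $V_0$ is invariant under $H_0$, so $\|R_0\|\le2\|H_0-H\|\le2(\eta_0+\bar\Delta)$.

Assume the claim up to an index $j<n$. Since $\bar\Delta/L$ is small, \eqref{power} produces a graph with $\|Z_{j+1}\|\le1$. Let $T_+=I-A_+/L$ and $T_-=(I+A_-/L)^{-1}$. Multiplying \eqref{power} by $(-Z_{j+1},\ I)$ gives
\[
Z_{j+1}=T_+Z_jT_--L^{-1}\Xi_jT_-,\qquad\Xi_j=(-Z_{j+1},\ I)\,\Delta_{j+1}\binom I{Z_j},\qquad\|\Xi_j\|\le2\bar\Delta .
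\]
We have $\|T_\pm\|\le(1+1/\kappa)^{-1}$, and both $\|A_+T_+^i\|$ and $\|T_-^{i+1}A_-\|$ are at most $L/(i+1)$. Iterating the recurrence therefore yields
\[
\|R_{j+1}\|\le\|R_0\|+4\bar\Delta\sum_{i\ge0}\frac{(1+1/\kappa)^{-i}}{i+1}\le2\eta_0+C\bar\Delta\log\kappa .
\]
The Sylvester equation in \eqref{res} then gives $\|Z_{j+1}\|\le\|R_{j+1}\|/(2\mu)\le1/2$. This proves the claim.

Put $P=V_nV_n^\top$ and $H_n=PHP+(I-P)H(I-P)$. Then $\|H_n-H\|=\|(I-P)HP\|\le\|R_n\|$. The projections $P$ and $\mathcal N(H_n)$ commute. By Lemma \ref{sign} their distance is at most $\|Z_n\|+\|R_n\|/\mu<1$, so they coincide. Finally $\|H_n-\nabla^2E(x^{(n)})\|\le\|R_n\|+\bar\Delta\le\eta$, which completes the induction.
\end{proof}

\section{Sharpness analysis}
In this section Assumption \ref{as2} holds, either start may be used, $d\ge3$, $1\le k<d$, and $\kappa$ exceeds a constant depending on $a$.

It suffices to construct examples of index one in two or three dimensions. We may add coordinates with energy $\pm\mu x_i^2/2$, which stay at zero. We may also replace $(E,\mathcal P_n)$ by $(-E,-\mathcal P_n)$, which changes neither the iterates nor the eigenvector errors. These two operations produce every pair $(k,d)$. We identify $\mathbb R^2$ with $\mathbb C$.

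\subsection{Eigenvector tolerance}
\begin{theorem}\label{tol}
There is $C_*=C_*(a)$ such that the following holds for $\eta=0$ and $\alpha\ge C_*\sqrt{\sigma/\kappa}$. For some quadratic energy and some $V_n$ satisfying Assumptions \ref{as1} and \ref{as3}, the iteration \eqref{alg} has unbounded orbits that start arbitrarily close to $x^*$.
\end{theorem}
\begin{proof}
Take $E(w)=\frac L2\re w^2$ and $V_n=ie^{i\varphi}$ with $0<\varphi\le\pi/4$. The angular error is $\sin\varphi$, and $\mathcal P_n\nabla E(w)=Le^{2i\varphi}w$. The characteristic roots $z_1,z_2$, ordered so that $|z_1|\ge|z_2|$, have product $\gamma$ and sum
\[
X+iY=1+\gamma-\beta Le^{2i\varphi}.
\]
Suppose that $|z_1|\le1$. Then $X+iY=z_1+\gamma/z_1$ lies in the ellipse with semi-axes $1+\gamma$ and $1-\gamma$. Hence $Y^2\le2(1-\gamma)^2(1+\gamma+X)$, that is,
\[
(\beta L)^2\sin^22\varphi\le2(1-\gamma)^2(\sigma+2\beta L\sin^2\varphi).
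\]
For large $\kappa$, this and \eqref{scales} force $\sin^2\varphi\le C\sigma/\kappa$. Choosing $\sin\varphi=C_*\sqrt{\sigma/\kappa}$ with $C_*^2>C$ thus gives $|z_1|>1>|z_2|$.

The iterates satisfy $w_{n+1}-z_2w_n=z_1^n(w_1-z_2w_0)$. The last factor equals $z_1(1-z_2)w_0$ for the standard start and $z_1(1-z_2^2)w_0/(1+\gamma)$ for the shortened start. It is nonzero whenever $w_0\ne0$.
\end{proof}

\subsection{A twisted saddle}
Circulatory forces are a classical cause of instability in mechanics \cite{km}. We show that the reflected gradient can be such a force even when the eigenvectors are exact.

Fix a smooth cutoff $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $w=re^{it}$ and small $\nu>0$, define
\[
\Phi(w)=r^2\Big(\frac12\cos\psi+\frac\nu{48}(1-\chi(r))\sin3\psi\Big),\qquad\psi=2t+\nu(1-\chi(r))\log r .
\]
This function is smooth and equals $\frac12\re w^2$ for $|w|\le1$. In the next two lemmas, $c$, $C$ and the $\mathcal O$-constants are absolute.

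\begin{lemma}\label{twist}
For small $\nu$, the two eigenvalues of $\nabla^2\Phi$ lie everywhere within $1/4$ of $1$ and $-1$, respectively, and the third derivatives of $\Phi$ are bounded by $C$. The force $F=(\sgn\nabla^2\Phi)\nabla\Phi$ satisfies
\[
|F(w)-w|\le C\nu|w|\quad\text{for all }w,\qquad-\im(\bar wF(w))\ge\frac\nu5|w|^2\quad\text{for }|w|\ge2 .
\]
\end{lemma}
\begin{proof}
On $|w|\le2$, the difference $\Phi-\frac12\re w^2$ is $\mathcal O(\nu)$ in $C^3$ and vanishes on the unit disc. This settles that region.

For $r\ge2$, write $\Phi=r^2h(\psi)$ with $h=\frac12\cos\psi+\frac\nu{48}\sin3\psi$. The third derivatives are $\mathcal O(1/r)$. In the orthonormal polar frame the gradient is $rg$, where $g=2h+\nu h'+2ih'$. The Hessian has the entries
\[
H_{rr}=2h+3\nu h'+\nu^2h'',\qquad H_{rt}=2h'+2\nu h'',\qquad H_{tt}=2h+\nu h'+4h'' .
\]
Its trace is $\mathcal O(\nu)$. Its traceless part acts as $v\mapsto b\bar v$, where $b=\frac12(H_{rr}-H_{tt})+iH_{rt}$. Both $g$ and $b$ equal $e^{-i\psi}+\mathcal O(\nu)$. Hence the eigenvalues are $\pm1+\mathcal O(\nu)$, and $F(w)/w=b\bar g/|b|=1+\mathcal O(\nu)$. Moreover,
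\[
b-g=-2(h+h'')+2i\nu h''+\tfrac12\nu^2h''=\nu\big(\tfrac13\sin3\psi-i\cos\psi\big)+\mathcal O(\nu^2).
\]
It follows that
\[
-\im\frac{F(w)}w=\nu\big(\cos^2\psi-\tfrac13\sin\psi\sin3\psi\big)+\mathcal O(\nu^2)
=\nu\Big(\tfrac14+\tfrac43\big(\sin^2\psi-\tfrac34\big)^2\Big)+\mathcal O(\nu^2),
\]
which is at least $\nu/5$ for small $\nu$.
\end{proof}

We choose a curvature $\lambda_0$ at which this torque dominates the damping. Let
\[
m=\Big\lfloor\frac{\nu^2}{1-\gamma}\Big\rfloor,\qquad\vartheta_0=\frac\pi m,\qquad\beta\lambda_0=1+\gamma-2\sqrt\gamma\cos\vartheta_0 .
\]
For large $\kappa$ we have $m\ge2$. Then $m(1-\gamma)\le\nu^2$, and $m^2\beta\lambda_0$ lies between two absolute constants. For a sequence $w_n\in\mathbb C$, define a velocity, a size and an angular momentum by
\[
y_n=\frac{w_n\cos\vartheta_0-\sqrt\gamma\,w_{n-1}}{\sin\vartheta_0},\qquad Y_n=\big(|w_n|^2+|y_n|^2\big)^{1/2},
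\]
\[
Q_n=\im(\bar w_ny_n)=\frac{\sqrt\gamma}{\sin\vartheta_0}\im(\bar w_{n-1}w_n).
\]

\begin{lemma}\label{escape}
For small $\nu$ there is $B=B(\nu)\ge2$, and for each $D\ge1$ there is an integer $J=J(\nu,D)\ge1$, with the following property. Suppose that for $n\ge n_0$,
\begin{equation}\label{soft}
w_{n+1}=w_n-\beta\lambda_0(F(w_n)-h_n)+\gamma(w_n-w_{n-1}),\qquad|h_n|\le D .
\end{equation}
If $Q_{n_0}\ge0$, $Y_{n_0}\ge B$ and $\sum_{0\le j<Jm}|h_{n_0+j}|\le m$, then $(w_n)$ is unbounded.
\end{lemma}
\begin{proof}
Consider a block of $m$ steps that starts at an index $n$ with
\begin{equation}\label{block}
\nu^2Y_n\ge\max\Big\{1,\ \frac1m\sum_{0\le j<m}|h_{n+j}|\Big\}.
\end{equation}
One step of \eqref{soft} maps $(w,y)$ to
\[
\sqrt\gamma\,(w\cos\vartheta_0+y\sin\vartheta_0,\ -w\sin\vartheta_0+y\cos\vartheta_0)+\beta\lambda_0(w-F(w)+h)\,(1,\cot\vartheta_0).
\]
The last term has length at most $C(\nu|w|+|h|)/m$. By the discrete Gronwall inequality, for $0\le j\le m$,
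\[
Y_{n+j}\le2Y_n,\qquad w_{n+j}=w_n\cos j\vartheta_0+y_n\sin j\vartheta_0+\mathcal O(\nu Y_n).
\]
Since $\sum_{0\le j<m}|w_n\cos j\vartheta_0+y_n\sin j\vartheta_0|^2=mY_n^2/2$, we obtain $\sum_{0\le j<m}|w_{n+j}|^2\ge mY_n^2/4$.

The angular momentum satisfies the identity
\[
Q_{j+1}=\gamma Q_j+\frac{\sqrt\gamma\,\beta\lambda_0}{\sin\vartheta_0}\im\big(\bar w_j(h_j-F(w_j))\big),
\]
and the coefficient of the last term is of order $1/m$. Lemma \ref{twist} gives $-\im(\bar wF(w))\ge\nu|w|^2/5-C\nu$ for all $w$. Sum the identity over the block. By \eqref{block} and $m(1-\gamma)\le\nu^2$, the damping, the forcing $h_j$ and the term $C\nu$ each contribute $\mathcal O(\nu^2Y_n^2)$. For small $\nu$ there is thus an absolute constant $c_2\in(0,1)$ with
\begin{equation}\label{gain}
Q_{n+m}\ge Q_n+c_2\nu Y_n^2 .
\end{equation}

Take $B=\nu^{-2}(c_2\nu)^{-1/2}$, and take $J$ with $(1+c_2\nu)^{J-1}\ge D^2$. We claim that
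\[
Q_{n_0+jm}\ge\nu^{-4}(1+c_2\nu)^{j-1},\qquad j\ge1 .
\]
The first block satisfies \eqref{block}, so \eqref{gain} proves the case $j=1$. Since $Y_n^2\ge Q_n$, the claim for $j$ implies \eqref{block} at $n=n_0+jm$. Indeed, the average of $|h|$ over that block is at most $1$ if $j<J$, and at most $D$ otherwise. Then \eqref{gain} gives the claim for $j+1$. So $(Q_n)$ is unbounded, and hence so is $(w_n)$.
\end{proof}

\subsection{Convergence radius}
By \eqref{scales}, $\lambda_0/\mu\asymp\nu^{-4}$. We fix $\nu=\nu(a)$ so small that Lemmas \ref{twist} and \ref{escape} hold, $\gamma^m\ge1/2$ and $\lambda_0\ge2\mu$. From now on constants may again depend on $a$, so that $m\asymp\sqrt\kappa$ and $\lambda_0\asymp\mu$. We add a stiff coordinate $\zeta$ and set
\[
E_0(w,\zeta)=\lambda_0\Phi(w)+\tfrac12\Lambda\zeta^2,\qquad\Lambda=L-\lambda_0 .
\]

\begin{lemma}\label{stiff}
Let $(1-8C_*^2/\kappa)\Lambda\le\Lambda'\le\Lambda$. There is a frequency $\vartheta\ge c$, with $\vartheta_0\le\pi-\vartheta\le C\sqrt\sigma$, that has the following property. For each $\mathcal A>0$ there are $t_0$ and $\zeta_{-1}=\zeta_0$ with $|\zeta_0|\le C\omega\mathcal A$ such that every solution of
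\[
\zeta_{n+1}=\zeta_n-\beta_n(\Lambda'\zeta_n+\lambda_0d_n)+\gamma(\zeta_n-\zeta_{n-1})
\]
satisfies $|\zeta_n-\mathcal A\gamma^{n/2}\cos(n\vartheta+t_0)|\le C\max_{j<n}|d_j|$.
\end{lemma}
\begin{proof}
Define $\vartheta$ by $2\sqrt\gamma\cos\vartheta=1+\gamma-\beta\Lambda'$. By \eqref{scales},
\begin{align*}
2\sqrt\gamma(1-\cos\vartheta)&=\beta\Lambda'-(1-\sqrt\gamma)^2\ge c,\\
2\sqrt\gamma(\cos\vartheta+\cos\vartheta_0)&=\sigma+\beta(\Lambda-\Lambda')\asymp\sigma .
\end{align*}
Since $\vartheta_0^2\le C\sigma$, this shows that $\vartheta$ is real and obeys the stated bounds. For $d_n\equiv0$ the solution is $\mathcal A\gamma^{n/2}\cos(n\vartheta+t_0)$, with amplitude proportional to $|\zeta_0|$. Always $\mathcal A\ge|\zeta_0|$, and for the standard start $\mathcal A=|\zeta_0|\sqrt{\beta\Lambda'}/\sin\vartheta\ge c|\zeta_0|/\sqrt\sigma$. The forcing contributes at most $\beta\lambda_0\sum_i(i+1)\rho^i\max|d_j|=\beta\lambda_0s^{-2}\max|d_j|$, and $\beta\lambda_0s^{-2}\le C$.
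\end{proof}

\begin{theorem}\label{sharp}
Let $M>0$, $0<\delta\le\infty$, $\eta=0$ and $0\le\alpha\le C_*\sqrt{\sigma/\kappa}$. There are a smooth energy satisfying Assumption \ref{as1}, matrices $V_n$ satisfying Assumption \ref{as3}, and a point with
\[
\|x^{(0)}-x^*\|\le\frac{C\omega}{1+\alpha\kappa}\min\Big\{\delta,\frac\mu M\Big\}
\]
for which the orbit of \eqref{alg} is unbounded. Moreover, Assumption \ref{as1}(ii) holds on all of $\mathbb R^d$, and the eigenvector error is at most $\alpha$ at every step.
\end{theorem}
\begin{proof}
We construct energies on $\mathbb R^3$ that satisfy (ii) globally, have a $C\mu$-Lipschitz Hessian, and are quadratic on a ball of radius $c$ about $x^*$. Each has an unbounded orbit starting within $C\omega/(1+\alpha\kappa)$ of $x^*$. This suffices, because the dilation $E\mapsto r^2E(\cdot/r)$ multiplies orbits by $r$. With $r=C\min\{\delta,\mu/M\}$, the dilated energy either has an $M$-Lipschitz Hessian or is quadratic on $U$.

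The first two constructions use exact eigenvectors and together cover $\alpha\le1/\kappa$. The third covers $\alpha>1/\kappa$.

\medskip\noindent\emph{Construction 1: distance $C$.}
Take $E=E_0$, $x^*=0$ and $x^{(0)}=(2B,0)$. Then $w_1=w_0-\beta_0\lambda_0F(w_0)$. Lemma \ref{twist} gives $Q_1\ge0$, and $Y_1\ge|w_1|\ge B$ for large $\kappa$. Lemma \ref{escape} applies with $h_n=0$ and $n_0=1$. This settles the shortened start, and also the standard start when $\sigma$ exceeds any fixed constant $\sigma_0>0$.

\medskip\noindent\emph{Construction 2: distance $C\sqrt\sigma$, for the standard start with $\sigma\le\sigma_0$.}
We move the saddle point to $x^*=(B,0)$ by a compactly supported modification. The overshoot of $\zeta$ will keep most iterates outside its support. Let $T$ be the second-order Taylor polynomial of $E_0$ at $x^*$, and set
\[
E=E_0+\chi\Big(\frac{\|x-x^*\|}{r_2}\Big)(T-E_0)-\chi\Big(\frac{\|x-x^*\|}{r_1}\Big)\nabla E_0(x^*)^\top(x-x^*).
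\]
The two added terms have Hessians $\mathcal O(\lambda_0r_2)$ and $\mathcal O(\lambda_0B/r_1)$. Fix constants $r_2<1<r_1$ such that $\|\nabla^2E-\nabla^2E_0\|\le\lambda_0/4$. Then $\nabla^2E$ has one negative eigenvalue, and all its eigenvalues have modulus in $[\lambda_0/2,L]\subset[\mu,L]$. It is $C\mu$-Lipschitz. Within distance $r_2$ of $x^*$, the energy is quadratic with critical point $x^*$.

We claim that the reflected gradients of $E$ and $E_0$ differ by at most $D\lambda_0$, for a constant $D\ge1$. They agree for $\|x-x^*\|>2r_1$. On the remaining ball, write for either energy
\[
(\sgn\nabla^2E)\nabla E=|\nabla^2E|\,x+(\sgn\nabla^2E)(\nabla E-\nabla^2E\,x).
\]
The last bracket is $\mathcal O(\lambda_0)$, because the term $\Lambda\zeta^2/2$ cancels in it. For the first term we use the Frobenius norm bound $\||H'|-|H''|\|_F\le\|H'-H''\|_F$. This bound follows by comparing entries between orthonormal eigenbases of the symmetric matrices $H'$ and $H''$. The claim is proved.

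Start at $(B,\zeta_0)$, with $\zeta_0$ given by Lemma \ref{stiff} for $\Lambda'=\Lambda$ and an amplitude $\mathcal A$ chosen below. Then \eqref{soft} holds with $n_0=0$, $Q_0=0$ and $Y_0\ge B$. Furthermore $h_n=0$ whenever $|\zeta_n|>2r_1$, and Lemma \ref{stiff} applies with $|d_n|\le D$.

Take $J$ from Lemma \ref{escape} and put $\tau=1/(6JD)$. Choose $\sigma_0$ so small that $\vartheta':=\pi-\vartheta\le\tau$. Call an index $0\le n<Jm$ \emph{bad} if
\[
|\cos(n\vartheta+t_0)|=|\cos(n\vartheta'-t_0)|\le\tau .
\]
The phases $n\vartheta'-t_0$ lie in an interval of length $Jm\vartheta'\ge\pi$. This interval meets at most $3Jm\vartheta'/\pi$ components of the set $\{|\cos|\le\tau\}$, and each component contains at most $\pi\tau/\vartheta'+1$ phases. So there are at most $3Jm(\tau+\vartheta')\le m/D$ bad indices.

At every other index $n<Jm$ we have $|\zeta_n|\ge2^{-J/2}\tau\mathcal A-CD$. This exceeds $2r_1$ if $\mathcal A$ is a large constant. Hence $\sum_{n<Jm}|h_n|\le m$, and the orbit is unbounded by Lemma \ref{escape}. The initial distance is $|\zeta_0|\le C\sqrt\sigma$.

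\medskip\noindent\emph{Construction 3: distance $C\omega/(\alpha\kappa)$.}
Here the eigenvector errors transfer motion from $\zeta$ to $w$. Take $E=E_0$, $x^*=0$ and $x^{(0)}=(0,\zeta_0)$. Let $N\le\infty$ be the first index with $|w_N|>1$. For $n<N$ the exact unstable eigenvector is $(i,0)$, and we use
\[
V_n=(i\cos\varphi,\ \pm\sin\varphi),\qquad\sin\varphi=\alpha,
\]
with the sign of $\zeta_n$. For $n\ge N$ we use the exact eigenvector.

Up to step $N$ we have $w_n=ip_n$ with real $p_n$. The increments $u_n=p_n-p_{n-1}$ satisfy $u_0=0$ and, for $n<N$,
\[
u_{n+1}=\gamma u_n-\beta_n\lambda_0p_n\cos2\varphi+\beta_n\Lambda|\zeta_n|\sin2\varphi .
\]
For the same steps, Lemma \ref{stiff} applies with $\Lambda'=(1-2\alpha^2)\Lambda$ and $|d_n|\le2\alpha$. We take $\zeta_0$ from that lemma. Since $\gamma^m\ge1/2$ and $\beta\lambda_0\le C/m^2$, there is a constant $C_3$ such that
\begin{equation}\label{kick}
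u_n\ge\gamma^{n-j}u_j-\frac{C_3}m+c\alpha\sum_{j\le i<n}|\zeta_i|,\qquad0\le j\le n\le\min\{N,m\}.
\end{equation}

Let $l=\lfloor\tau m\rfloor$, where $\tau\le1/3$ is a small constant. We first show that $N\le3l$ implies divergence. In that case \eqref{kick} gives $-C_3/m\le u_j\le2|u_N|+2C_3/m$ for $j\le N$. Summing over $j$,
\[
1<|p_N|\le6\tau(m|u_N|+C_3).
\]
The identity $\sqrt\gamma(w_N-w_{N-1})=(\sqrt\gamma-\cos\vartheta_0)w_N+y_N\sin\vartheta_0$ shows that $m|u_N|\le CY_N$. We can therefore fix $\tau$ so small that $Y_N\ge B$. Also $Q_N=0$, since $w_{N-1}$ and $w_N$ are imaginary. Lemma \ref{escape} now applies with $n_0=N$ and $h_n=0$.

It remains to choose $\mathcal A$ so that $N\le3l$. Put $\vartheta''=\min\{\vartheta,\pi-\vartheta\}\in[\pi/m,\pi/2]$ and $l'=\min\{l,\lfloor\pi/(2\vartheta'')\rfloor\}$. Then $c\le l'\vartheta''\le\pi/2$, so for every $t$,
\[
|\cos t|+|\cos(t+l'\vartheta)|\ge|\sin l'\vartheta|\ge c .
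\]
Suppose that $N>3l$. Summing this inequality over $t=n\vartheta+t_0$ with $0\le n<l$, and using Lemma \ref{stiff}, we get $\sum_{n<2l}|\zeta_n|\ge cm\mathcal A-Cm\alpha$. Now sum \eqref{kick} with $j=0$ over $1\le n\le3l$. Since $m^2\asymp\kappa$ and $\alpha^2\kappa\le4C_*^2$, we obtain
\[
p_{3l}\ge c\,\alpha\kappa\mathcal A-C .
\]
For $\mathcal A=C_4/(\alpha\kappa)$ with a large constant $C_4$, this exceeds $1$, a contradiction. So the orbit is unbounded, and its initial distance is $|\zeta_0|\le C\omega/(\alpha\kappa)$.
\end{proof}

Combining Theorem \ref{main} for $\xi=1/2$ with Theorems \ref{tol} and \ref{sharp} gives the following characterization.

\begin{corollary}
Under the standing hypotheses of this section, let $\eta\le c\mu$. Let $r_*$ be the supremum of the radii $r$ such that \eqref{alg} converges to $x^*$ whenever $\|x^{(0)}-x^*\|\le r$, for all energies and eigenvector approximations satisfying Assumptions \ref{as1} and \ref{as3}. Then
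\[
r_*\asymp\frac\omega{1+\alpha\kappa}\min\Big\{\delta,\frac\mu M\Big\}\quad\text{if }\alpha\le c\sqrt{\frac\sigma\kappa},\qquad\quad r_*=0\quad\text{if }\alpha\ge C_*\sqrt{\frac\sigma\kappa}.
\]
In particular, the parameters \eqref{par2} maximize the order of both the radius and the tolerance among all accelerated parameters.
\end{corollary}

\begin{remark}
The divergence in Theorem \ref{sharp} involves no second critical point and no degenerate Hessian, which distinguishes it from the obstructions for momentum-free walkers in \cite{lo}. Our energies are uniformly non-degenerate in the sense of \cite{su}. By Hadamard's theorem $\nabla E$ is a diffeomorphism. Along the flow $\dot x=-(\sgn\nabla^2E)\nabla E$ one has $\frac d{dt}\|\nabla E\|^2\le-2\mu\|\nabla E\|^2$. The momentum-free flow with exact eigenvectors therefore converges to $x^*$ from every initial point.
\end{remark}

\section{Concluding remarks}
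We have determined the order of the convergence radius and of the eigenvector tolerance of A-HiSD for all accelerated parameters. Neither depends on the index or on the dimension $d\ge3$. The results also bear on the choice of parameters. Replacing Polyak's parameters by \eqref{par2} roughly doubles the asymptotic iteration count for large $\kappa$. In return, it enlarges both the tolerance and the exact-eigenvector radius for the standard start by a factor of order $\sqrt\kappa$.

These are worst-case statements, and we have not optimized the constants or tested the estimates numerically. The angular errors in Section 4 are adversarial, so a particular solver may behave better. We do not know whether the factor $\log\kappa$ in Theorem \ref{onestep} is necessary. It would also be interesting to extend the weighted estimates to constrained and non-gradient saddle dynamics.

\end{document}
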